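# The Message Size of One-Way Distributed Parameter Estimation with Partially Excited Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits $n$ sensors must send to a common neighbor so that it can estimate a bounded $d$-dimensional parameter under Gaussian noises. The regressors are deterministic and private. The sensors share a random seed but do not hear each other. Dynamic regressor extension and mixing (DREM) needs only $d+1$ numbers per message, but it discards every sensor that is not excited in all directions. We allow each sensor to miss $s\le d/2$ directions and to measure the others with variance at most $\sigma^2$, under a cooperative excitation condition with a fixed small constant. For $s\ge1$, the least total expected message length that guarantees squared error $\varepsilon$ per entry with probability $0.9$ is, up to constant factors,

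$$
ds\,\max\{1,\sigma^2/\varepsilon\}\,\log\frac{1}{\max\{\varepsilon,\sigma^2\}} .
$$

This holds for $n\gtrsim\log d$, small $\sigma^2$, and all small $\varepsilon\gtrsim\sigma^2/n$. Centralized accuracy therefore costs order $ds\log(1/\sigma^2)$ bits per sensor, however many sensors there are. The bound is attained by a randomized mixing step whose cost is governed by a regularized DREM determinant. A second lower bound shows that, for $s\ge4$ and sufficiently small noise, a similar cost arises for sensors that have full rank but are ill-conditioned.

## 1. Introduction

Cooperation in a sensor network is most valuable when no sensor can identify the unknown parameter alone. Distributed least squares handles this situation by exchanging $d\times d$ matrices (Xie et al., 2021). It is natural to ask whether much shorter messages can do as well.

DREM (Aranovskiy et al., 2017) suggests that they can. It multiplies an extended regression by an adjugate matrix and obtains $d$ scalar regressions whose common regressor is a determinant. Yan and Ishii (2023a) use it under Gaussian noises. Each sensor sends $d+1$ numbers, computed from its own data alone, and each receiver fuses the messages of its in-neighbors. However, a sensor whose regressors stay in a proper subspace has determinant zero and contributes nothing. The diffusion schemes of Matveev et al. (2022) and Yan and Ishii (2023b) also rely on individual sensors of full rank. Other compressed messages have been analyzed by Dobriban and Sheng (2021) and Forsling et al. (2022). These analyses concern particular message formats and leave open what an arbitrary encoder can achieve.

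Lower bounds for arbitrary encoders are known in two other situations. For Gaussian means, and for regressions that are well conditioned at every sensor, centralized accuracy costs about $d$ bits per sensor (Zhang et al., 2013; Braverman et al., 2016). Cai and Wei (2024) give the full trade-off for the mean. For private matrices, Arjevani and Shamir (2015) prove an $\Omega(d^2)$ bound for one-round quadratic optimization with two machines, and Vempala et al. (2020) prove bounds of order $d^2$ for solving linear systems. In those bounds the $d^2$ is paid once by the network. They do not decide whether a large network can share this cost among its sensors.

We show that it cannot, and we determine the cost. All results concern one-way communication and worst-case deterministic regressors.

1. A sensor of any rank can send a useful scalar equation at a cost given by the logarithm of a regularized determinant, plus the cost of one number (Theorem 1).
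2. When sensors miss up to $s\ge1$ directions, this scheme is optimal up to constants at every accuracy between a small constant and the centralized one (Theorem 2). For $s\le d/2$ the constants are independent of $d$, $s$, $n$ and the noise level.
3. For ill-conditioned sensors of full rank, let $\rho$ be the factor lost by averaging their local estimates. Under the conditions of Theorem 3, reducing the loss to $\Lambda\ll\rho$ costs at least order $(ds/\Lambda)\log(\rho/\Lambda)$ bits per sensor.

To our knowledge, these lower bounds are new. Several ingredients are borrowed. Sending a sample through its index in a shared list follows Harsha et al. (2010), and the receiver uses the classical correction for errors in variables (Fuller, 1987). Hiding a relevant coordinate from the encoder appears in Shamir (2014), and hiding a relevant scale appears in Do Ba et al. (2010). The main new step is a family of exact regression models in which a column and a scale of the unexcited subspace are hidden together.

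*Notations:* A prime denotes the transpose, $|\cdot|$ the Euclidean norm, and $G^+$ the pseudo-inverse. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. The letters $c$ and $C$ denote small and large positive constants that depend only on the excitation constant $\kappa$ below.

## 2. Problem Formulation

A receiver has $n$ in-neighbors. Sensor $i$ observes

$$
y_i(t)=\theta'\phi_i(t)+v_i(t),\qquad t=1,\dots,k,
$$

where $k\ge d\ge2$, $|\theta|^2\le d$, and the noises are independent and $N(0,1)$. The regressors are deterministic and known only to their owner. The information matrix and local estimate of sensor $i$ are

$$
G_i=\sum_t\phi_i(t)\phi_i(t)',\qquad \hat\theta_i=G_i^+\sum_t\phi_i(t)y_i(t).
$$

Fix $\sigma>0$. Let $P_i$ be the orthogonal projector onto the span of the eigenvectors of $G_i$ with eigenvalue at least $\sigma^{-2}$. For regressors that are persistently exciting on a subspace, one may take $\sigma^2$ of order $1/k$.

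**Definition 1 (Excitation conditions).**

- **(E1)** The network is cooperatively excited: $\frac1n\sum_iP_i\succeq\kappa I$.
- **(E2)** Each sensor misses at most $s$ directions: $\operatorname{rank}P_i\ge d-s$.
- **(E3)** Every $G_i$ is invertible, and $\frac1n\sum_i(\operatorname{tr}G_i^{-1})^2\le(\rho\sigma^2d)^2$.

Under (E1), centralized least squares has mean-square error at most $\sigma^2/(\kappa n)$ per entry. Under (E3), the average of the $\hat\theta_i$ has mean-square error at most $\rho\sigma^2/n$ per entry. This average can be computed from the DREM-type messages $(\operatorname{adj}(G_i)\sum_t\phi_i(t)y_i(t),\det G_i)$ of size $d+1$.

In a *one-way scheme*, all parties know the problem constants and share a random seed $R$ that is independent of the data. Sensor $i$ sends a binary string $M_i$, which may be any function of its own regressors and measurements, of $R$, and of private coins. For each value of $R$, its possible strings form a prefix-free set. The receiver has no measurements and computes $\hat\theta$ from $R$ and $M=(M_1,\dots,M_n)$. A string may be sent in pieces over time, and computation is unrestricted.

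**Definition 2 (Accuracy and cost).** A scheme has *accuracy* $\varepsilon$ on a class of regressors if

$$
\Pr\{|\hat\theta-\theta|^2\le\varepsilon d\}\ge0.9
$$

for all regressors in the class and all $|\theta|^2\le d$. Its *cost* is $\sum_ib_i$, where $b_i$ is the supremum of the expected length of $M_i$ over all data of sensor $i$ that satisfy (E2). We write $B(\varepsilon)$ for the infimum cost of accuracy $\varepsilon$ under (E1)–(E2), and $B_\rho(\varepsilon)$ for the infimum under (E1)–(E3).

Messages of fixed length $b_i$ are a special case.

## 3. Estimation Algorithm Design

DREM mixes the local equations so that their regressors become multiples of the coordinate vectors, which the receiver already knows. A sensor of deficient rank cannot do this. Instead, it will choose a suitable regressor from a shared random list.

### 3.1 Randomized mixing

Throughout, let $\eta^2=\max\{\varepsilon,\sigma^2\}$, and assume $\eta^2\le1/2$.

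**Lemma 1.** Let a sensor hold a matrix $0\prec S\preceq I$, and put $\delta=\sqrt{\det S}$. The sensor can give the receiver a vector $q\sim N(0,S)$ using at most $2\log_2(1/\delta)+1$ bits in expectation.

*Proof.* The seed supplies a list of independent $N(0,I)$ vectors. The sensor goes through the list and accepts a vector $q$ with probability $\exp(-q'(S^{-1}-I)q/2)$. This probability times the $N(0,I)$ density equals $\delta$ times the $N(0,S)$ density. Hence the first accepted vector has law $N(0,S)$, and its index $L$ has mean $1/\delta$. The Elias gamma code for $L$ has length at most $2\log_2L+1$, and Jensen's inequality gives the claim. $\square$

The right-hand side of the equation is sent without bias, as follows.

**Lemma 2.** Let the sensor also hold $z\in\mathbb R^d$, and put $A=z'Sz$ and $K=\max\{1,A/(4d)\}$. It can send a number $u$ such that

$$
\mathbb E[u\mid q]=q'z,\qquad \mathbb E[(u-q'z)^2\mid q]\le\eta^2d+(K-1)(q'z)^2 ,
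$$

using at most $C\ln(1/\eta)$ bits in expectation, uniformly in $z$.

*Proof.* With probability $1-1/K$, let $u=0$. Otherwise, round $Kq'z$ at random and without bias to an adjacent point of the grid $\eta\sqrt d\,\mathbb Z$. Both moment relations follow directly.

An integer $j$ can be coded with $2\log_2(1+|j|)+3$ bits, and $\mathbb E|q'z|\le\sqrt A\le2\sqrt{Kd}$. The expected length is thus at most $3+(2/K)\log_2(2+2K^{3/2}/\eta)\le C\ln(1/\eta)$. $\square$

### 3.2 The proposed algorithm

Let $\Gamma_i$ be obtained from $\sigma^2G_i$ by replacing every eigenvalue above $1$ with $1$. Define

$$
\beta=\eta^2,\qquad S_i=\beta I+(1-\beta)\Gamma_i,\qquad z_i=(1-\beta)S_i^{-1}\Gamma_i\hat\theta_i . \tag{1}
$$

**Algorithm 1.** Let $m=\lceil Cd\eta^2/\varepsilon\rceil$.

1. For $j=1,\dots,m$, the seed selects a sensor $i_j$ uniformly and independently.
2. With fresh randomness for each $j$, sensor $i_j$ sends $q_j$ and $u_j$ by applying Lemmas 1 and 2 to $(S_{i_j},z_{i_j})$.
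3. The receiver computes

$$
Q=\frac1m\sum_jq_jq_j'-\beta I,\qquad \hat\theta=Q^+\,\frac1m\sum_jq_ju_j .
$$

The acceptance probability $\delta_i=\sqrt{\det S_i}$ is a regularized DREM determinant. Indeed, suppose the sensor has $d$ regressors, forming the rows of $\Phi_i$, and $\sigma^2G_i\preceq I$. Then $\delta_i\to\sigma^d|\det\Phi_i|$ as $\beta\to0$. A small determinant now lengthens the message instead of making it useless.

## 4. Performance Analysis

We analyze the algorithm for a general choice of $(\beta,S_i,z_i)$, since a second choice is needed in Section 5.3.

**Lemma 3.** Let $0\le\beta\le\eta^2$, and let $S_i\succ0$ be deterministic matrices with

$$
\beta I\preceq S_i\preceq I,\qquad \frac1n\sum_iS_i-\beta I\succeq\frac\kappa2I .
$$

Suppose that $z_i=\theta-\beta S_i^{-1}\theta+e_i$, where the $e_i$ are independent centered Gaussian vectors and $\frac1n\sum_i(\mathbb E\,e_i'S_ie_i)^2\le4\sigma^4d^2$. If $\varepsilon\ge C\sigma^2/n$, then Algorithm 1 has accuracy $\varepsilon$.

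*Proof.* The $q_j$ are i.i.d. mixtures of centered Gaussian vectors with covariances at most $I$. They are therefore sub-Gaussian with an absolute constant. For such vectors, the sample covariance is within $C\max\{\sqrt{d/m},d/m\}$ of its mean in operator norm, with probability at least $0.95$ (Vershynin, 2012, Remark 5.40). Since $m\ge Cd$, we have $Q\succeq(\kappa/4)I$ with that probability. On this event,

$$
Q(\hat\theta-\theta)=\frac1m\sum_jT_j,\qquad T_j=q_j(u_j-q_j'\theta)+\beta\theta .
$$

Given the $e_i$, the $T_j$ are i.i.d. with mean $\frac1n\sum_iS_ie_i$. Since $S_i^2\preceq S_i$, this mean has expected squared norm at most $2\sigma^2d/n$.

To bound the conditional variance, put $E_i=e_i'S_ie_i$. Then

$$
(z_i-\theta)'S_i(z_i-\theta)\le2\beta d+2E_i,\qquad A_i=z_i'S_iz_i\le2d+2E_i .
$$

If $K_i>1$, then $A_i>4d$, and so $A_i\le4E_i$. In every case, therefore, $(K_i-1)A_i\le4E_i^2/d$.

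For $q\sim N(0,S)$ with $S\preceq I$, we have $\mathbb E[|q|^2(q'x)^2]\le3d\,x'Sx$ for every $x$. Lemma 2 thus gives

$$
\mathbb E\big[|q_j(u_j-q_j'\theta)|^2\,\big|\,i_j=i,\,e_i\big]\le6\beta d^2+6dE_i+\eta^2d^2+12E_i^2 .
$$

A nonnegative Gaussian quadratic form satisfies $\mathbb EE_i^2\le3(\mathbb EE_i)^2$. Averaging over $i$, we obtain

$$
\mathbb E\Big|\frac1m\sum_jT_j\Big|^2\le\frac{2\sigma^2d}{n}+\frac{C\eta^2d^2}{m}.
$$

By the choice of $m$ and the assumption on $\varepsilon$, the right-hand side is at most $\kappa^2\varepsilon d/320$. Markov's inequality completes the proof. $\square$

**Theorem 1.** Suppose that (E1) holds, $\varepsilon\ge C\sigma^2/n$, and $\eta^2\le1/2$. Then Algorithm 1 with the choice (1) has accuracy $\varepsilon$. For all measurement values, the expected length of $M_i$ is at most

$$
\frac{Cd}{n}\max\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\}\Big(\ln\frac1{\delta_i}+\ln\frac1\eta\Big).
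$$

*Proof.* The matrices $G_i$, $\Gamma_i$ and $S_i$ commute, and $\Gamma_iG_i^+G_i=\Gamma_i$. Hence $\mathbb Ez_i=\theta-\beta S_i^{-1}\theta$. Since $(1-\beta)\Gamma_i\preceq S_i$,

$$
\mathbb E\,e_i'S_ie_i=(1-\beta)^2\operatorname{tr}(S_i^{-1}\Gamma_i^2G_i^+)\le\operatorname{tr}(\Gamma_iG_i^+)\le\sigma^2d .
$$

Also $S_i-\beta I\succeq P_i/2$, so Lemma 3 applies. Sensor $i$ sends $m/n$ equations on average, and Lemmas 1 and 2 bound the length of each. $\square$

## 5. The Minimal Message Size

### 5.1 Preliminaries

The following assumption is in force throughout this section.

**Assumption 1.** It holds that $1\le s\le d-1$, $\kappa\le(d-s)/(4000d)$, and $n\ge C\ln d$.

For $s\le d/2$ one may take $\kappa=10^{-4}$, and then all constants are absolute. We have not optimized numerical constants.

The lower bounds draw $\theta$ and the regressors at random. For any law of the data that satisfies (E2), the prefix property gives

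$$
\mathsf H(M_i\mid R)\le b_i . \tag{2}
$$

We also use the following standard fact. If the $M_i$ are independent given $(\theta,Z)$, then

$$
\mathsf I(\theta;M\mid Z)\le\sum_i\mathsf I(\theta;M_i\mid Z). \tag{3}
$$

The next lemma is a form of Fano's inequality.

**Lemma 4.** Suppose that, given $Z$ and possibly one further variable, $\theta$ is Gaussian with covariance at least $\nu I$. If a function of $(M,Z)$ is within $\sqrt{\varepsilon d}$ of $\theta$ with probability at least $1/2$, then

$$
\mathsf I(\theta;M\mid Z)\ge\frac d4\ln\frac{\nu}{11\varepsilon}.
$$

*Proof.* We may assume $\nu>11\varepsilon$. A ball of radius $\sqrt{\varepsilon d}$ has volume at most $(2\pi e\varepsilon)^{d/2}$. If $M$ were independent of $\theta$ given $Z$, the success probability would thus be at most $p_0=(e\varepsilon/\nu)^{d/2}$. Data processing for relative entropy gives $\mathsf I(\theta;M\mid Z)\ge\frac12\ln(1/p_0)-\ln2$. Finally, $\ln2\le\frac d4\ln4$ and $4e<11$. $\square$

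The random regressors will satisfy (E1) for the following reason.

**Lemma 5.** Let $P_1,\dots,P_n$ be independent orthogonal projectors. Suppose that $\ker P_i$ is spanned by a vector $X\sim N(\mu_i,\lambda_iI)$ and $s-1$ further independent standard Gaussian vectors, where $|\mu_i|^2\le30\lambda_id$. Then (E1) holds with probability at least $0.9$.

*Proof.* By symmetry,

$$
\mathbb E[P_i\mid X]=\frac{d-s}{d-1}\Big(I-\frac{XX'}{|X|^2}\Big).
$$

For a unit vector $x$, the quadratic form of the last factor equals $|X-xx'X|^2/|X|^2$. The numerator stochastically dominates $\lambda_i\chi^2_{d-1}$, so it is at least $\lambda_i(d-1)/4$ with probability at least $1/2$. By Markov's inequality, the denominator is at most $124\lambda_id$ with probability at least $3/4$. Hence

$$
\mathbb EP_i\succeq\frac{d-s}{2000d}I\succeq2\kappa I .
$$

For independent matrices between $0$ and $I$ whose means sum to at least $aI$, the sum fails to dominate $(a/2)I$ with probability at most $de^{-a/8}$ (Tropp, 2012). Here $a=2\kappa n$, and $de^{-\kappa n/4}\le0.1$ by Assumption 1. $\square$

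In both lower bounds we first multiply $\theta$ by $\sqrt{30}$ and divide the regressors by $\sqrt{30}$. The parameter set becomes $|\theta|^2\le30d$, and $\sigma^2$ and $\varepsilon$ are multiplied by $30$. Only constants are affected, so we keep the same letters.

### 5.2 Sensors with unexcited directions

We can now state the main theorem.

**Theorem 2.** Let Assumption 1 hold, $\sigma^2\le c$, and $C\sigma^2/n\le\varepsilon\le c$. Then

$$
c\,ds\max\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\}\ln\frac1\eta\;\le\;B(\varepsilon)\;\le\;C\,ds\max\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\}\ln\frac1\eta .
$$

*Proof.* Under (E2) we have $\delta_i\ge\eta^s$, so Theorem 1 gives the upper bound.

For the lower bound, fix a scheme of accuracy $\varepsilon$. We construct one random instance for each column $a\in\{1,\dots,s\}$ and each scale $t\in[2\sigma^2,1/2]$. The data of a single sensor will have the same law in all these instances, so its message must serve all of them.

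**Step 1: The instances.** Define $\alpha\in(0,\pi/2)$ and $\gamma$ by

$$
\sin^2\alpha=\frac{\sigma^2(1+t)}{t+\sigma^2},\qquad \gamma=\frac{\sin\alpha\cos\alpha}{\cos^2\alpha+t}.
$$

The range of $t$ gives $2\sigma^2/(3t)\le\sin^2\alpha\le1/2$. It follows that

$$
\gamma\le1,\qquad \gamma^2\ge\frac49\sin^2\alpha\ge\frac{\sigma^2}{4t}. \tag{4}
$$

Let $g,h,f_1,\dots,f_n,\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Define a vector $w_i$ and the $a$-th columns of two matrices $U_i,V_i\in\mathbb R^{d\times s}$ by

$$
\begin{aligned}
w_i&=g\cos\alpha-f_i\sin\alpha,\\
U_{ia}&=g\sin\alpha+f_i\cos\alpha,\\
V_{ia}&=\sqrt{1-t}\,h+\sqrt t\,\zeta_i .
\end{aligned}
$$

All other columns are independent standard Gaussian vectors. For each fixed $i$, the entries of $(w_i,U_i,V_i)$ are i.i.d. $N(0,1)$, whatever $a$ and $t$ are.

Put $X_i=U_i+V_i$, and let $P_i$ project onto the orthogonal complement of the columns of $X_i$. Set

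$$
\mu=g\sin\alpha+\sqrt{1-t}\,h,\qquad \theta=g\cos\alpha+\gamma\mu .
$$

The regressors of sensor $i$ are the rows of $P_i/\sigma$, followed by zero vectors if $k>d$.

**Step 2: These are regression models with the required noise.** Given $(g,h)$, the column $X_{ia}$ has law $N(\mu,\lambda I)$ with $\lambda=\cos^2\alpha+t$. Its conditional covariance with $w_i$ is $-\sin\alpha\cos\alpha\,I$. Regressing $w_i$ on $X_{ia}$ leaves the residual variance $t\sin^2\alpha/(\cos^2\alpha+t)$, which equals $\sigma^2$ by the choice of $\alpha$. Therefore

$$
w_i=\theta-\gamma X_{ia}+\sigma\xi_i ,
$$

where the $\xi_i$ are i.i.d. standard Gaussian and independent of $(g,h,X_1,\dots,X_n)$. In particular, $P_iw_i=P_i(\theta+\sigma\xi_i)$.

Give sensor $i$ the measurement vector $P_iw_i/\sigma+(I-P_i)\bar\xi_i$, where $\bar\xi_i$ is fresh standard Gaussian noise. Given $\theta$ and all regressors, the measurements then have exactly the law required in Section 2. Moreover, $M_i$ is a fixed function of $(R,w_i,X_i)$ and private randomness.

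Condition (E2) holds almost surely. Since $\mathbb E|\theta|^2\le3d$ and $\mathbb E|\mu|^2\le3d/2$, each of the events $|\theta|^2\le30d$ and $|\mu|^2\le15d$ has probability at least $0.9$. On the second event, Lemma 5 applies conditionally on $(g,h)$, because $\lambda\ge1/2$. The instance is thus admissible with probability at least $0.7$, and the scheme succeeds with probability at least $0.63$.

**Step 3: The information that each instance requires.** Let $Z_i=(R,w_i,U_i)$. The joint law of $(M_i,V_i,Z_i)$ does not depend on $(a,t)$. With an independent standard Gaussian vector $\zeta$, we may therefore define

$$
D_{ia}(x)=\mathsf I\big(M_i;\sqrt{1-x}\,V_{ia}+\sqrt x\,\zeta\;\big|\;Z_i\big),\qquad 0\le x\le1,
$$

without reference to an instance. These functions are nonnegative and nonincreasing. The columns of $V_i$ are independent given $Z_i$, so (2) implies

$$
\sum_{a=1}^sD_{ia}(0)\le\mathsf I(M_i;V_i\mid Z_i)\le b_i . \tag{5}
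$$

Now consider the instance $(a,t)$, and let $t<\bar t\le1$. Obtain a standard Gaussian vector $\bar h$ from $h$ by scaling and adding independent noise, so that corresponding entries have correlation $\sqrt{(1-\bar t)/(1-t)}$. Put $Z=(g,\bar h,Z_1,\dots,Z_n)$.

Given $Z$, the vectors $\theta$ and $h$ determine each other, and $\theta$ is Gaussian with covariance $\gamma^2(\bar t-t)I$. The messages are independent given $(h,Z)$. Also, $(h,\bar h,V_i)$ is independent of $(g,Z_1,\dots,Z_n)$, and $M_i\to V_{ia}\to h\to\bar h$ is a Markov chain given $Z_i$. Hence

$$
\mathsf I(\theta;M_i\mid Z)=\mathsf I(h;M_i\mid\bar h,Z_i)=D_{ia}(t)-D_{ia}(\bar t).
$$

Combining this with (3), (4) and Lemma 4 gives

$$
\sum_i\big[D_{ia}(t)-D_{ia}(\bar t)\big]\ge\frac d4\ln\frac{\sigma^2(\bar t-t)}{44\,t\,\varepsilon}. \tag{6}
$$

**Step 4: Summation over columns and scales.** Suppose first that $\varepsilon>\sigma^2/120$. Take $t=2\sigma^2$ and $\bar t=1$ in (6), and sum over $a$. By (5),

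$$
\sum_ib_i\ge\frac{ds}{4}\ln\frac1{176\,\varepsilon}.
$$

This proves the claim in this case, since $\varepsilon\le c$ and $\sigma^2/\varepsilon<120$.

Otherwise, put $\omega=120\varepsilon/\sigma^2\le1$ and $t_j=2\sigma^2(1+\omega)^j$. At least $\omega^{-1}\ln(1/(4\sigma^2))$ indices $j\ge0$ satisfy $t_j\le1/2$. For each of them, (6) with $(t,\bar t)=(t_j,t_{j+1})$ has right-hand side at least $d/4$. The left-hand sides telescope in $j$. Summing over $j$ and $a$, and using (5), we obtain

$$
\sum_ib_i\ge\frac{ds\,\sigma^2}{480\,\varepsilon}\ln\frac1{4\sigma^2}.\qquad\square
$$

### 5.3 Ill-conditioned sensors of full rank

When all determinants are nonzero, the receiver can average the local estimates and reach the error $\rho\sigma^2/n$. The next theorem bounds the cost of doing substantially better.

**Theorem 3.** Let Assumption 1 hold, $s\ge4$, $\rho\ge C$, and $\rho\sigma^2\le s/d$.

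1. If $\varepsilon\le c\rho\sigma^2/n$, then
$$B_\rho(\varepsilon)\ge c\,\frac{ds\,\sigma^2}{\varepsilon}\ln\frac{\rho\sigma^2}{n\varepsilon}.$$
2. If $C\sigma^2/n\le\varepsilon\le\sigma^2$, then
$$B_\rho(\varepsilon)\le C\,\frac{d\sigma^2}{\varepsilon}\Big(s\ln\rho+\ln\frac1{\sigma^2}\Big).$$

*Proof.* For the upper bound, run Algorithm 1 with

$$
\beta=0,\qquad S_i=P_i+\rho^{-1}(I-P_i),\qquad z_i=\hat\theta_i .
$$

Then $\mathbb E\,e_i'S_ie_i\le\sigma^2d+\rho^{-1}\operatorname{tr}G_i^{-1}$, so Lemma 3 applies by (E1) and (E3). Since $\det S_i\ge\rho^{-s}$, Lemmas 1 and 2 give the stated cost.

For the lower bound, we use a single random instance and vary the side information.

**Step 1: The instance.** Let $\sigma_0>0$ solve $\sigma_0^2+\sigma_0^4=\sigma^2$. Put $\tau^2=c_1\rho\sigma^2$ for a small absolute constant $c_1$, so that $\sigma^2\le\tau^2\le s/d$. Take independent standard Gaussian $w,\xi\in\mathbb R^d$, $X\in\mathbb R^{d\times s}$ and $x\in\mathbb R^s$, and set

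$$
\theta=w+\frac{\tau}{\sqrt s}Xx+\sigma_0\xi . \tag{7}
$$

Draw $\theta$ from its marginal law. Then draw $(w_i,X_i,x_i)$, independently for each $i$, from the conditional law of $(w,X,x)$ given $\theta$. Define

$$
\Sigma_i=\sigma_0^2I+\frac{\tau^2}{s}X_iX_i',\qquad G_i=(\Sigma_i+\Sigma_i^2)^{-1}.
$$

Given $(\theta,X_i)$, the vector $w_i$ is Gaussian with mean $(I+\Sigma_i)^{-1}\theta$ and covariance $\Sigma_i(I+\Sigma_i)^{-1}$. Hence $(I+\Sigma_i)w_i\sim N(\theta,G_i^{-1})$. Give sensor $i$ the rows of $G_i^{1/2}$ as regressors and $G_i^{1/2}(I+\Sigma_i)w_i$ as measurements. This is again an exact instance of the model.

The kernel of $P_i$ is the column space of $X_i$, so (E2) holds. We check the other requirements in turn.

- Since $\mathbb E|\theta|^2\le3d$, we have $|\theta|^2\le30d$ with probability at least $0.9$.
- Given $(\theta,x_i)$, the vector $X_ix_i/|x_i|$ has a law $N(\mu_i,\lambda_iI)$. With $l=\tau|x_i|/\sqrt s$, its parameters are $\mu_i=l\theta/(1+\sigma_0^2+l^2)$ and $\lambda_i=(1+\sigma_0^2)/(1+\sigma_0^2+l^2)$, so $|\mu_i|^2\le\lambda_i|\theta|^2$. The restriction of $X_i$ to $x_i^\perp$ remains standard Gaussian and independent of this vector. Thus Lemma 5 applies whenever $|\theta|^2\le30d$.
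- The operator norm of $X_i$ satisfies $\mathbb E\|X_i\|^8\le Cd^4$. It follows that
$$\mathbb E(\operatorname{tr}G_i^{-1})^2\le C(\sigma^2d+\tau^2d+\tau^4d^2/s)^2\le C\tau^4d^2 .$$
For small $c_1$, Markov's inequality gives (E3) with probability at least $0.9$.

As before, the scheme succeeds with probability at least $0.63$.

**Step 2: The required information.** Let $\nu=60\varepsilon\le1$, and let $\bar\theta$ be $\theta$ plus independent $N(0,\nu I)$ noise. By (7), the law of $\theta$ is a mixture of Gaussian laws with covariances at least $I$. Given $\bar\theta$ and the mixing variable, its covariance is at least $(\nu/2)I$. Lemma 4 and (3) give

$$
\sum_i\mathsf I(\theta;M_i\mid\bar\theta,R)\ge d/4 . \tag{8}
$$

**Step 3: The contribution of one sensor.** Each term of (8) depends only on the law (7), so we drop the index $i$ from $w$, $X$ and $x$. For any $\alpha\in(0,\pi/2]$, we may represent

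$$
x=x^{(1)}\cos\alpha+x^{(2)}\sin\alpha ,
$$

where $x^{(1)}$ and $x^{(2)}$ are independent standard Gaussian vectors. Let $p$ be the component of $x^{(2)}$ orthogonal to $x^{(1)}$, and put

$$
Z=(R,w,x^{(1)},x^{(2)},Xx^{(1)}).
$$

Given $Z$, the vector $Xp$ has law $N(0,|p|^2I)$, and

$$
\theta=F_\alpha(Z)+\frac{\tau\sin\alpha}{\sqrt s}Xp+\sigma_0\xi \tag{9}
$$

for a deterministic function $F_\alpha$.

The law of $(M_i,Z,Xp)$ does not depend on $\alpha$. With $\zeta$ independent and standard Gaussian, define

$$
D_i(t)=\mathsf I(M_i;Xp+\sqrt t\,\zeta\mid Z),\qquad t\ge0 .
$$

Complete $p/|p|$ to a uniformly random orthonormal basis of the complement of $x^{(1)}$. Given $Z$ and this basis, the images under $X$ of its $s-1$ vectors are independent. By symmetry, each image has conditional mutual information $D_i(0)$ with $M_i$. Hence (2) gives

$$
0\le D_i(t)\le D_i(0)\le\frac{b_i}{s-1}. \tag{10}
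$$

By the chain rule,

$$
\mathsf I(\theta;M_i\mid\bar\theta,R)\le\mathsf I(\theta;Z\mid\bar\theta,R)+\mathsf I(\theta;M_i\mid\bar\theta,Z). \tag{11}
$$

Consider the first term on the right. The differential entropy of $\theta$ given $\bar\theta$ is at most that of $N(0,\nu I)$. By (9), given $(\bar\theta,Z)$, the vector $\theta$ is Gaussian with covariance at least $(\nu^{-1}+\ell^{-2})^{-1}I$, where $\ell^2=\tau^2|p|^2\sin^2\alpha/s$. Since $\mathbb E|p|^{-2}=1/(s-3)\le4/s$,

$$
\mathsf I(\theta;Z\mid\bar\theta,R)\le\frac d2\,\mathbb E\ln\Big(1+\frac\nu{\ell^2}\Big)\le\frac{2d\nu}{\tau^2\sin^2\alpha}. \tag{12}
$$

For the second term, $M_i\to Xp\to\theta\to\bar\theta$ is a Markov chain given $Z$. By (9), this term equals $D_i(t)-D_i((1+\omega)t)$, where

$$
t=\frac{s\sigma_0^2}{\tau^2\sin^2\alpha},\qquad \omega=\frac{\nu}{\sigma_0^2}.
$$

**Step 4: Summation over scales.** Take $\sin^2\alpha=(1+\omega)^{-j}$ for every integer $j\ge0$ such that this value is at least $16n\nu/\tau^2$. There are at least $\omega^{-1}\ln(\tau^2/(16n\nu))$ such $j$.

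For each of them, the terms (12) sum over $i$ to at most $d/8$. By (8) and (11), the differences of the $D_i$ then sum over $i$ to at least $d/8$. These differences telescope in $j$, so (10) gives

$$
\sum_ib_i\ge\frac{d(s-1)\sigma_0^2}{480\,\varepsilon}\ln\frac{c_1\rho\sigma^2}{960\,n\varepsilon}.
$$

Since $\sigma_0^2\ge\sigma^2/2$ and $\varepsilon\le c\rho\sigma^2/n$, the lower bound follows. $\square$

## 6. Discussion

**Centralized accuracy.** Take $\varepsilon=C\sigma^2/n$ in Theorem 2. The cost is of order $ds\log(1/\sigma^2)$ per sensor. For $s\le d/2$, this is also the order of the number of bits needed to specify an $s$-dimensional subspace to within angle $\sigma$. With $s$ proportional to $d$ and $\sigma^2$ of order $1/k$, it becomes $d^2\log k$. In this case matrix-sized messages cannot be avoided.

**When messages of size $d+1$ are optimal.** In the setting of Theorem 3, write $\varepsilon=\Lambda\sigma^2/n$. If each sensor sends $d+1$ numbers of $p$ bits each, then every scheme has

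$$
\Lambda\ge c\min\{\rho,s/p\}.
$$

For $\rho\le s/p$, no message of this size improves on averaging the local estimates by more than a constant factor in the worst case.

The two bounds of Theorem 3 agree when $C\le\Lambda\le\min\{n,\sqrt\rho\}$ and $\ln(1/\sigma^2)\le s\ln\rho$. The cost is then of order $(ds/\Lambda)\log\rho$ per sensor.

**Interaction removes the cost.** The one-way restriction is essential, as a standard stochastic gradient argument shows. Suppose that every sensor hears all messages, so that all parties can maintain a common iterate $x$. At each step the seed selects a sensor $i$ and a vector $q\sim N(0,I)$. The sensor broadcasts an unbiased rounding $u$ of $q'P_i(\hat\theta_i-x)$, and $x$ is replaced by $x+\gamma qu$.

Let $\theta^*=(\sum_iP_i)^{-1}\sum_iP_i\hat\theta_i$, and suppose that $\mathbb E|x-\theta^*|^2\le rd$. With grid width $\sqrt{(r+\sigma^2)d}$, a step uses $O(1)$ bits in expectation over the seed and the noise. It replaces $r$ by

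$$
(1-2\kappa\gamma)r+C\gamma^2d(r+\sigma^2).
$$

Choosing $\gamma=\kappa r/(Cd(r+\sigma^2))$ reaches any accuracy $\varepsilon\ge C\sigma^2/n$ with $O(d\log(1/\varepsilon)+d\sigma^2/\varepsilon)$ bits in total, for every $s$. Thus, when $\sigma^2/\varepsilon\ge\log(1/\varepsilon)$, one-way communication costs more by a factor of order at least $s\log(1/\sigma^2)$.

## 7. Conclusion

Under the assumptions of Theorem 2, we have determined up to constants the one-way communication cost of estimation with partially excited sensors. Each useful equation costs order $s\log(1/\eta)$ bits, and order $d\max\{1,\sigma^2/\varepsilon\}$ equations are needed. Randomized mixing attains this cost, and Theorem 3 shows that nonzero determinants alone do not remove it.

Three limitations remain. The lower bounds are worst-case statements whose instances couple the regressors with the parameter, so they do not cover regressors drawn from a known law independently of $\theta$. The determinant bound of Theorem 1 is not shown to be optimal for every prescribed spectrum. Finally, the encoder of Lemma 1 examines $1/\delta_i$ vectors on average, which can be exponential in $s$.
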